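\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\begin{document}

\title{When Rate-Splitting Is Not Enough for a Secondary Link in a Gaussian Multiple Access Primary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An achievable rate region is derived for a two-user Gaussian primary multiple access channel that shares its band with a secondary link. On top of rate-splitting, the primary users send a layer drawn from one short codebook, scaled so that the secondary receiver cannot tell which user sent which word. The scheme requires the ratios $c_1,c_2$ of cross gain to direct gain of the primary users to be nonzero and different. It requires no minimum signal-to-noise ratio. Two necessary and sufficient conditions follow. First, for all positive powers and all gains with $c_1c_2\ne0$, we determine whether single-letter rate-splitting by all three transmitters, with arbitrary input distributions and time sharing, attains the largest primary sum rate compatible with the interference-free secondary rate. It never does when $c_1\ne c_2$ and $0<|c_1|,|c_2|<1$. Second, under strong interference, decoding all messages at both receivers achieves the capacity region if and only if $c_1=c_2$ or the sum-rate constraint of the secondary receiver is redundant. The gains we prove are strict but small, and the capacity region remains undetermined where the classical schemes fail.
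\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a secondary link enters the band of a primary uplink, each receiver has to decide how much of the other system's transmission to decode. The usual tool is the rate-splitting of Han and Kobayashi \cite{HK}. Tadrous and Nafie \cite{TN} applied it to a primary multiple access channel (MAC) with two users. They obtained a region of achievable pairs of secondary rate and primary sum rate. In their scheme the secondary transmitter splits its message, and the secondary receiver decodes at most one primary signal. The region grows if all three transmitters split their messages. We call this larger region $\cH$ and use it as the benchmark.

A secondary receiver that decodes both primary users learns more than it needs. To cancel two codewords, it does not have to know who sent which. If the users share a codebook of length $L$, this saves about $\ln 2$ nats per block. Normally the saving is swamped by the loss of order $\sqrt L$ that comes with finite block length. We avoid that loss by placing the short code beneath ordinary long codes. Its rate is high enough that it looks Gaussian while the long codes are present, and low enough that it can be decoded once they are removed. Both approximations have exponentially small errors, so the $\ln2$ survives.

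Let $c_i\neq0$ be the ratio of the cross amplitude gain to the direct amplitude gain of primary user $i$. The results are as follows.
\begin{itemize}
\item For $c_1\ne c_2$ we establish an achievable region with a shared layer (Theorem~\ref{th:region}). It exceeds the sum constraint of the secondary receiver in a Gaussian rate-splitting scheme, provided that the primary receiver's constraints and the other constraints on the primary public parts have slack (Theorem~\ref{th:relax}).
\item At the point where the secondary link has its interference-free rate, we give a necessary and sufficient condition for $\cH$ to be optimal (Theorem~\ref{th:corner}). If $c_1\ne c_2$ and $|c_1|,|c_2|<1$, then $\cH$ is strictly suboptimal at every power. Theorem~\ref{th:size} bounds the gap in a weak-interference regime.
\item Under strong interference, we show that joint decoding achieves the capacity region if and only if $c_1=c_2$ or the sum constraint of the secondary receiver is redundant (Theorem~\ref{th:strong}).
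\end{itemize}

The closest capacity results are those of Chaaban and Sezgin \cite{CS} and, for the one-sided network, Zhu, Shang, Chen and Poor \cite{ZSCP}. They determine the capacity region in parts of the strong-interference regime. Under strong interference the inner and outer bounds of \cite{CS} differ in one inequality, and Theorem~\ref{th:strong} decides exactly when that inequality is a valid converse. For a single primary user, the corner point studied here was settled by Polyanskiy and Wu \cite{PW}. Theorem~\ref{th:corner} shows that the natural two-user extension of their formula is false. Pang and Varanasi \cite{PV} obtain capacity within a constant gap when only one user of each MAC interferes.

Alignment is known to help in this network and related ones at high signal-to-noise ratio \cite{BW,GCDS,FW}. Our results also hold at low signal-to-noise ratio, where the standard lattice computation rates give no gain (Section~\ref{sec:corner}). For two-user interference channels, particular examples show the suboptimality of the Han--Kobayashi region \cite{NXY} and of its Gaussian version \cite{Wy}.

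Several ingredients are borrowed. A common codebook decoded up to permutation is the basis of unsourced random access \cite{Pol}. Recovering a set of messages from a linearly coded sum appears in \cite{OP}. The use of one linear code at two encoders goes back to K\"orner and Marton \cite{KM}, and our outer code is a coset code of the kind used in \cite{PSP,LFPNG}, applied to blocks of $L$ symbols. The covering estimate adapts the resolvability arguments of \cite{Hay,HouK}, and bin indices are fixed as in \cite{YAG}. What is new, to our knowledge, is the placement of the short code that turns the permutation ambiguity into a net gain in rate, together with the resulting characterizations.

Section~\ref{sec:model} defines the model and the benchmark. Section~\ref{sec:region} gives the new region, Section~\ref{sec:opt} the optimality conditions, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

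\section{Channel Model}\label{sec:model}
Rates are in nats, and $\tau(x)=\frac12\ln(1+x)$. The letter $Z$ denotes standard Gaussian noise of the appropriate dimension, independent of all inputs.

\subsection{Basic Channel Model}
After scaling inputs and outputs, the Gaussian channel of \cite{TN} is
\begin{equation}\label{eq:channel}
Y_p=X_1+X_2+bX_s+Z_p,\qquad Y_s=c_1X_1+c_2X_2+X_s+Z_s .
\end{equation}
In the notation of \cite{TN}, $c_i^2=g_i^s/g_i^p$ and $b^2=g_s^p/g_s^s$. We allow any real $b$ and any real $c_1,c_2\ne0$. Each codeword of transmitter $j\in\{1,2,s\}$ has power at most $P_j$, where $P_j>0$.

The messages are independent and uniform. The primary receiver wants messages $1$ and $2$, and the secondary receiver wants message $s$. The capacity region $\cC$ is the closure of the set of triples $(R_1,R_2,R_s)$ achievable with vanishing average error probability. We write
\[
R_p=R_1+R_2,\qquad \sigma_i=\frac{c_i^2P_i}{1+P_s},\qquad \sigma=\sigma_1+\sigma_2 .
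\]

\subsection{Rate-Splitting}
Transmitter $j$ has a private layer $U_j$ and a public layer $W_j$. The six layers are independent given a time-sharing variable $Q$, and $X_j$ is a function of $(U_j,W_j,Q)$ with $\E X_j^2\le P_j$. Each layer has a nonnegative rate. For a set $G$ of layers, $R(G)$ is their total rate, and $R_j=R(U_j)+R(W_j)$. The receivers decode
\[
\cD_p=\{U_1,W_1,U_2,W_2,W_s\},\qquad \cD_s=\{U_s,W_s,W_1,W_2\}.
\]
Let $\cH$ be the closure of the set of triples for which, under some such distribution,
\begin{equation}\label{eq:HK}
R(G)\le I(G;Y_k\mid \cD_k\setminus G,\,Q)
\end{equation}
for $k\in\{p,s\}$ and every $G\subseteq\cD_k$ that contains a layer wanted by receiver $k$. Simultaneous decoding gives $\cH\subseteq\cC$ \cite{HK,EGK}.

The region $\mathcal R^o$ of \cite{TN} is contained in $\cH$, as is seen by taking $W_1,W_2$ constant. So is $\mathcal R^r_1$, by taking $U_1,W_2$ constant, and likewise $\mathcal R^r_2$.

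A \emph{Gaussian split} has constant $Q$, zero-mean Gaussian layers and $X_j=U_j+W_j$. Layers of zero power are deleted. Let $\pi_k(G)$ be the total power of the layers in $G$ as seen at receiver $k$. Let $\nu_k$ be one plus the received power of the layers outside $\cD_k$. The conditions
\begin{equation}\label{eq:gauss}
R(G)\le\tau\big(\pi_k(G)/\nu_k\big),\qquad G\subseteq\cD_k,\quad k\in\{p,s\},
\end{equation}
then imply \eqref{eq:HK}.

\subsection{Known Converse Bounds}
Consider the two-user channel $Y_p=X+bX_s+Z_p$, $Y_s=cX+X_s+Z_s$ with powers $P$ and $P_s$. Every pair $(R,R_s)$ in its capacity region has the following properties.
\begin{itemize}
\item[(F1)] If $c^2\ge1$, then $R+R_s\le\tau(c^2P+P_s)$. If $b^2\ge1$, then $R+R_s\le\tau(P+b^2P_s)$ \cite{HK,Sato}.
\item[(F2)] If $b^2\le1$, then $R+R_s\le\tau(P_s)+\tau(P/(1+b^2P_s))$ \cite{Sason}.
\item[(F3)] If $0<c^2\le1$ and $R_s=\tau(P_s)$, then $R\le\tau(c^2P/(1+P_s))$ \cite{PW}.
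\end{itemize}
These facts also hold when power is averaged over the messages. Indeed, a code that meets an averaged constraint defines block input distributions, and random coding over such blocks achieves their mutual informations under the per-codeword constraint.

Define
\[
\varphi(x)=\begin{cases}\tau\big(x/(1+b^2P_s)\big),& b^2\le1,\\
\min\{\tau(x),\ \tau(x+b^2P_s)-\tau(P_s)\},& b^2>1,\end{cases}
\]
and
\begin{equation}\label{eq:B}
B=\min\{\varphi(P_1+P_2),\ \varphi(P_1)+\tau(\sigma_2),\ \varphi(P_2)+\tau(\sigma_1)\}.
\end{equation}

\begin{lemma}\label{lem:outer}
If $(R_1,R_2,\tau(P_s))\in\cC$, then $R_i\le\tau(\sigma_i)$ for $i=1,2$, and $R_p\le B$. If also $c_1=c_2$, then $R_p\le\tau(\sigma)$.
\end{lemma}
\begin{pf}
Reveal the message of the other primary user to both receivers. Then (F1)--(F3) and the single-user bound give $R_i\le\min\{\varphi(P_i),\tau(\sigma_i)\}$.

Next subtract the mean from each primary codebook, and regard $X_1+X_2$ as one input of average power at most $P_1+P_2$. Revealing this input to the secondary receiver gives a two-user channel with $c=0$. Hence $R_p\le\varphi(P_1+P_2)$. If $c_1=c_2$, the merged input defines a two-user channel with $c=c_1$ and nothing revealed. Then (F1) or (F3) gives $R_p\le\tau(\sigma)$.
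\end{pf}

\section{Achievable Rate Region}\label{sec:region}
\subsection{Achievable Rate Region with a Shared Layer}
Fix a Gaussian split and a number $a>0$, such that primary user $i$ has power at least $a/c_i^2$ left unused. This power carries the shared layer, which reaches the secondary receiver with power $a$ from each primary user.

Choose a possibly empty set $\cE\subseteq\{U_s,W_s\}$ and put $\cF=\cD_s\setminus\cE$. The secondary receiver will decode $\cF$, then cancel the shared layer, and then decode $\cE$. Define
\[
\nu=\nu_s+\pi_s(\cE),\qquad \nu^+=\nu+\pi_s(\cF),\qquad \nu_p'=\nu_p+\frac a{c_1^2}+\frac a{c_2^2}.
\]

\begin{theorem}\label{th:region}
There is an absolute constant $\kappa\in(0,1/10]$ with the following property. Suppose that $r>0$ and $\theta\in(0,1/2]$ satisfy
\begin{align}
\frac{a}{2\nu^+}&\le(1-\theta)r,\label{eq:cover}\\
(1+\theta)r&\le\frac a2\min\Big\{\frac1{\nu+2a},\ \frac1{c_1^2\nu_p'},\ \frac1{c_2^2\nu_p'}\Big\},\label{eq:pack}\\
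|c_1-c_2|&\ge\theta\max\{|c_1|,|c_2|\},\label{eq:sep}
\end{align}
and put $\delta=\kappa r\theta^2/\ln(1/\theta)$. If the rates of the Gaussian layers satisfy
\begin{align}
R(G)&\le\tau\big(\pi_p(G)/\nu_p'\big), && G\subseteq\cD_p,\label{eq:r1}\\
R(G)&\le\tau\big(\pi_s(G)/\nu_s\big), && G\subseteq\cE,\label{eq:r2}\\
R(G)&\le\tau\big(\pi_s(G)/(\nu+2a)\big), && G\subsetneq\cF,\label{eq:r3}\\
R(\cF)&\le\tau\big((\pi_s(\cF)+2a)/\nu\big)-2r+3\delta,\label{eq:r4}
\end{align}
then $\cC$ contains the triple
\[
R_i=R(U_i)+R(W_i)+r-\delta\quad(i=1,2),\qquad R_s=R(U_s)+R(W_s).
\]
\end{theorem}
\begin{pf}
See Appendix~\ref{app:region}.
\end{pf}

At equality in \eqref{eq:r4}, the layers in $\cF$ and the shared layer together carry $\delta$ more than the sum capacity of a Gaussian MAC with their received powers and noise variance $\nu$.

\subsection{Exceeding the Sum Constraint of the Secondary Receiver}
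\begin{theorem}\label{th:relax}
Let $c_1\ne c_2$. Consider a Gaussian split in which $W_1$ and $W_2$ have positive power, with rates that satisfy \eqref{eq:gauss}. Suppose that
\begin{enumerate}
\item at the primary receiver, the inequality is strict for every nonempty $G$;
\item at the secondary receiver, it is an equality for $G=\cD_s$, and is strict for every other $G$ that contains $W_1$ or $W_2$.
\end{enumerate}
Then $(R_1+\epsilon,R_2+\epsilon,R_s)\in\cC$ for some $\epsilon>0$.
\end{theorem}
\begin{pf}
Let $\cE$ be a maximal subset of $\{U_s,W_s\}$ for which \eqref{eq:gauss} is an equality at the secondary receiver. It exists because the empty set gives equality. For nonempty $G\subsetneq\cF$, the inequality for $G\cup\cE$ is strict, by assumption 2) or by maximality. Subtracting the equality for $\cE$ gives
\begin{equation}\label{eq:contract}
R(G)<\tau(\pi_s(G)/\nu)\quad(\emptyset\ne G\subsetneq\cF),\qquad R(\cF)=\tau(\pi_s(\cF)/\nu).
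\end{equation}
Let $v=\nu+\pi_s(\cF)$, and let $w_i$ be the transmit power of $W_i$. Apply \eqref{eq:contract} to $\cF\setminus\{W_i\}$, and assumption 1) to $\{W_i\}$. This gives
\[
\tau\Big(\frac{c_i^2w_i}{v}\Big)\le\frac12\ln\frac v{v-c_i^2w_i}<R(W_i)<\tau\Big(\frac{w_i}{\nu_p}\Big).
\]
Hence $c_i^2\nu_p<v$. Since also $\nu<v$, we can choose $\lambda$ with
\[
\frac1v<\lambda<\min\Big\{\frac1\nu,\ \frac1{c_1^2\nu_p},\ \frac1{c_2^2\nu_p}\Big\}.
\]
Move power $a/c_i^2$ from $W_i$ to the shared layer, and set $r=\lambda a/2$. In the new split $\nu^+=v-2a$, while $\nu$, $\nu_s$ and $\nu_p$ are unchanged. Conditions \eqref{eq:cover}--\eqref{eq:sep} therefore hold for one fixed $\theta>0$ and all small $a$.

Replace $R(W_i)$ by $R(W_i)-r+3\delta/2$. Then \eqref{eq:r4} holds with equality, and \eqref{eq:r2} is unaffected. As $a\to0$, both $r$ and $\delta$ tend to zero. So for small $a$ the new rates are positive, and \eqref{eq:r1} and \eqref{eq:r3} follow from the strict inequalities. Theorem~\ref{th:region} gives the claim with $\epsilon=\delta/2$.
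\end{pf}

\section{Optimality Conditions in the Gaussian Channel}\label{sec:opt}
\subsection{Performance of Rate-Splitting at the Full Secondary Rate}\label{sec:corner}
Let $R_p^*$ and $R_p^{\cH}$ be the largest values of $R_1+R_2$ subject to $R_s=\tau(P_s)$ in $\cC$ and in $\cH$, respectively.

\begin{theorem}\label{th:corner}
For all positive powers, all real $b$ and all $c_1,c_2\ne0$,
\[
R_p^{\cH}=\min\{B,\tau(\sigma)\},
\]
where $B$ is given by \eqref{eq:B}. Moreover, $R_p^*=R_p^{\cH}$ if and only if
\begin{equation}\label{eq:iff}
c_1=c_2\qquad\text{or}\qquad B\le\tau(\sigma).
\end{equation}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:corner}.
\end{pf}

\begin{corollary}\label{cor:weak}
If $c_1\ne c_2$ and $0<|c_1|,|c_2|<1$, then $R_p^*>R_p^{\cH}=\tau(\sigma)$ for every $b$ and all positive powers. In particular, some achievable pair $(R_s,R_p)$ lies outside the region of \cite{TN}, whatever input distributions are used there.
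\end{corollary}
\begin{pf}
For every $b$ we have $\varphi(x)\ge\tau(x/(1+P_s))$. Hence $\varphi(P_1+P_2)>\tau(\sigma)$. The other two terms in \eqref{eq:B} are at least $\tau(\sigma_1)+\tau(\sigma_2)$, which exceeds $\tau(\sigma)$. So \eqref{eq:iff} fails.
\end{pf}

Since $\cH$ is compact, a strict gap at $R_s=\tau(P_s)$ persists for all slightly smaller secondary rates. The next theorem bounds its size.

\begin{theorem}\label{th:size}
Suppose that $b^2\le1$, $c_1^2,c_2^2\le1/2$, $1/2\le c_1^2/c_2^2\le2$, $c_1\ne c_2$ and $\sigma\le1$. Put
\[
\sigma_0=\min\{\sigma_1,\sigma_2\},\qquad \theta=\min\Big\{\frac\sigma7,\ \frac{|c_1-c_2|}{\max\{|c_1|,|c_2|\}}\Big\}.
\]
Then
\[
\frac{\kappa\,\sigma_0\theta^2}{24\ln(1/\theta)}\le R_p^*-R_p^{\cH}\le\frac{\sigma_1\sigma_2}2 .
\]
\end{theorem}
\begin{pf}
See Appendix~\ref{app:size}.
\end{pf}

For fixed gains and comparable $\sigma_1,\sigma_2\to0$, the gap therefore lies between constant multiples of $\sigma^3/\ln(1/\sigma)$ and $\sigma^2$.

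We now compare with lattice alignment. Suppose the secondary receiver decodes a lattice sum while treating its own signal as noise. At signal-to-noise ratios $x_1,x_2$, with $x=x_1+x_2$, the rates of \cite{WNPS,NCL} are $[\frac12\ln(x_i/x+x_i)]^+$. Their sum is at most $\max\{\tau(x),\ln((1+x)/2)\}$. The largest amount by which $\ln((1+x)/2)$ exceeds the tangent to $\tau$ at $\sigma$ is $\frac12(\ln(1+\sigma)-1)$. So for $\sigma\le e-1$, time sharing between this lattice scheme and joint decoding, with primary power control, cannot exceed $\tau(\sigma)$. Corollary~\ref{cor:weak} exceeds it for every $\sigma>0$.

\subsection{On Decoding Both Primary Signals}
Let $\cJ$ be the region achieved when each receiver decodes every transmitter that reaches it with nonzero gain. It is the intersection of two Gaussian MAC regions. One of its defining inequalities is
\begin{equation}\label{eq:sum}
R_1+R_2+R_s\le\tau(c_1^2P_1+c_2^2P_2+P_s).
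\end{equation}
Let $\cO$ be the polytope defined by all the others. We call \eqref{eq:sum} \emph{redundant} if $\cO=\cJ$. This can be checked by a linear program in three variables.

\begin{theorem}\label{th:strong}
Suppose that $c_1^2,c_2^2\ge1$, and that $b^2\ge1$ or $b=0$. Then $\cC=\cJ$ if and only if $c_1=c_2$ or \eqref{eq:sum} is redundant. In every other case the sum capacity is strictly larger than the right side of \eqref{eq:sum}.
\end{theorem}
\begin{pf}
\emph{Sufficiency.} Under these assumptions $\cC\subseteq\cO$, by \cite[Lemma~1]{CS}. That lemma omits the inequality $R_1+R_2\le\tau(c_1^2P_1+c_2^2P_2)$, but this follows from $R_1+R_2\le\tau(P_1+P_2)$. So $\cC=\cJ$ when \eqref{eq:sum} is redundant. If $c_1=c_2$, merge the primary users as in Lemma~\ref{lem:outer}. Then (F1) gives \eqref{eq:sum}, and again $\cC=\cJ$.

\emph{Necessity.} Let $c_1\ne c_2$, and suppose that a point of $\cO$ violates \eqref{eq:sum}. Scale it down until \eqref{eq:sum} is an equality. All the other rate bounds are then strict. Use the full-power Gaussian split with layers $W_1,W_2,W_s$ if $b^2\ge1$, and with layers $W_1,W_2,U_s$ if $b=0$. For this split, \eqref{eq:gauss} is the list of inequalities of $\cJ$. Theorem~\ref{th:relax} gives a point of $\cC$ that violates \eqref{eq:sum}.
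\end{pf}

Joint decoding fails for some gains at every choice of powers. For example, let $c_1\ne c_2$ and $1\le c_i^2<1+P_s$, and let $b=0$ or $b^2\ge1+P_1+P_2$. Then $(\tau(\sigma_1),\tau(\sigma_2),\tau(P_s))$ lies in $\cO$ and violates \eqref{eq:sum}.

Gaussian rate-splitting cannot violate \eqref{eq:sum} when $c_1^2,c_2^2\ge1$, even with time sharing and power control. If the private primary powers are $u_i(Q)$, then \eqref{eq:HK} gives
\begin{align*}
R(U_1)+R(U_2)&\le\E\,\tau(u_1+u_2),\\
R(W_1)+R(W_2)+R_s&\le\tau(c_1^2P_1+c_2^2P_2+P_s)-\E\,\tau(c_1^2u_1+c_2^2u_2),
\end{align*}
and the sum of these two inequalities implies \eqref{eq:sum}.

\section{Conclusion}\label{sec:conc}
A short codebook shared by two primary users with unequal gain ratios lets the secondary receiver cancel their signals without learning all of their information. This led to exact conditions for the optimality of single-letter rate-splitting at the full secondary rate, and of joint decoding under strong interference. In both settings the classical scheme is optimal only when converse bounds inherited from two-user channels already show it to be. The capacity in the remaining cases is open, as is the true order of the gap in Theorem~\ref{th:size}. We have not optimized $\kappa$.

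\appendices
\section{Proof of Theorem \ref{th:region}}\label{app:region}
Let $C_0\ge1$ be a large absolute constant, and put
\[
\Lambda_0=C_0\theta^{-2}\ln(1/\theta),\qquad L=\lceil\Lambda_0/r\rceil,\qquad \Lambda=Lr,\qquad N=\lceil e^\Lambda\rceil .
\]
By \eqref{eq:pack}, $r<1/4$, so $\Lambda_0\le\Lambda\le2\Lambda_0$. Take $\kappa=1/(10C_0)$. Then $\delta=r/(10\Lambda_0)$ and
\begin{equation}\label{eq:L}
5\delta\le1/L\le10\delta .
\end{equation}
Below, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters. For fixed $j,c>0$ we have
\[
(\Lambda/\theta)^je^{-c\theta^2\Lambda}\le(2C_0)^j\theta^{cC_0-4j}=o(1),
\]
because $\theta\le1/2$.

\subsection{Generation of the Short Code}
Let $K_1,K_2$ be independent and uniform on $\{1,\dots,N\}$, and let $V$ be the unordered pair $\{K_1,K_2\}$. For large $C_0$,
\begin{equation}\label{eq:HV}
H(V)=2\ln N-(1-1/N)\ln2\le2\Lambda-0.68 .
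\end{equation}

\begin{lemma}\label{lem:short}
If $C_0$ is large enough, there are vectors $x(1),\dots,x(N)\in\mathbb R^L$ such that $A_i=x(K_i)$ satisfy
\begin{align}
\E|A_i|^2&\le La,\label{eq:s0}\\
I(V;A_1+A_2+\sqrt{\nu^+}Z)&\ge L\tau(2a/\nu^+)-0.01,\label{eq:s1}\\
H(V\mid A_1+A_2+\sqrt\nu Z)&\le0.01,\label{eq:s2}\\
H(K_1,K_2\mid A_1/c_1+A_2/c_2+\sqrt{\nu_p}Z)&\le0.01.\label{eq:s3}
\end{align}
\end{lemma}
\begin{pf}
Draw the vectors independently from $\mathcal N(0,aI_L)$. We show that \eqref{eq:s0} has probability $1/2+o(1)$, and that each of the other properties has probability $1-o(1)$.

\emph{Power.} Let $\bar P=N^{-1}\sum_k|x(k)|^2$. Then $N\bar P/a$ is chi-square with $NL$ degrees of freedom. By the central limit theorem, $\bar P\le La$ with probability $1/2+o(1)$. By \eqref{eq:cover}, $La/\nu^+\le2\Lambda$. Hence $\bar P/\nu^+$ has variance at most $8\Lambda^2/N=o(1)$, and with probability $1-o(1)$,
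\begin{equation}\label{eq:conc}
|\bar P-La|/\nu^+=o(1).
\end{equation}

\emph{Covering.} Let $Y=A_1+A_2+\sqrt{\nu^+}Z$ and $v=\nu^++2a$. Let $g$ be the density of $\mathcal N(0,vI_L)$. Let $f$ be the density of $Y$ given the codebook and the event $K_1\ne K_2$.

To compute $\E D(f\|g)=\E\ln(f(Y)/g(Y))$, we may take $(K_1,K_2)=(1,2)$ by symmetry. Then $(x(1),x(2),Y)$ is jointly Gaussian. Let $\imath_1,\imath_2,\imath_{12}$ be the information densities of $Y$ with $x(1)$, with $x(2)$ and with $x(1)+x(2)$. Averaging over the other codewords gives
\begin{align*}
\E\Big[\frac{f(Y)}{g(Y)}\,\Big|\,x(1),x(2),Y\Big]
&=\frac{2e^{\imath_{12}}+2(N-2)(e^{\imath_1}+e^{\imath_2})+(N-2)(N-3)}{N(N-1)}\\
&\le1+\frac{2e^{\imath_1}}N+\frac{2e^{\imath_2}}N+\frac{4e^{\imath_{12}}}{N^2}.
\end{align*}
The information density $\imath$ of a scalar Gaussian pair with squared correlation $\rho$ satisfies
\[
\E e^{t\imath}=e^{t\E\imath}(1-t^2\rho)^{-1/2}\le e^{t\E\imath+t^2\rho},\qquad 0<t\le1/2 .
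\]
By \eqref{eq:cover}, each coordinate of $\imath_1$ or $\imath_2$ has mean $\tau(a/(\nu^++a))\le(1-\theta)r$ and $\rho=a/v\le2r$. Each coordinate of $\imath_{12}$ has mean $\tau(2a/\nu^+)\le2(1-\theta)r$ and $\rho\le4r$. With $t=\theta/4$, it follows that
\[
\E(e^{\imath_j}/N)^t\le e^{-\theta^2\Lambda/8}\quad(j=1,2),\qquad \E(e^{\imath_{12}}/N^2)^t\le e^{-\theta^2\Lambda/4}.
\]
Jensen's inequality and the bound $\ln(1+\sum_ju_j)\le t^{-1}\sum_ju_j^t$ now give
\[
\E D(f\|g)\le(32/\theta)\,e^{-\theta^2\Lambda/8}=o(1).
\]
By Markov's inequality, $D(f\|g)=o(1)$ with probability $1-o(1)$.

For a fixed codebook,
\[
\E\big[|A_1+A_2|^2\,\big|\,K_1\ne K_2\big]=2\bar P+2\,\frac{|\sum_kx(k)|^2-N\bar P}{N(N-1)}\ge2\bar P-\frac{2\bar P}{N-1}.
\]
Together with \eqref{eq:conc}, this shows that with probability $1-o(1)$,
\[
h(f)=\frac L2\ln(2\pi v)+\frac{\E_f|Y|^2}{2v}-D(f\|g)\ge\frac L2\ln(2\pi ev)-o(1).
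\]
By concavity of entropy, $h(Y)\ge(1-1/N)h(f)+h(\sqrt{\nu^+}Z)/N$. Now $I(V;Y)=h(Y)-h(\sqrt{\nu^+}Z)$ and $L\tau(2a/\nu^+)/N\le2\Lambda/N=o(1)$. This proves \eqref{eq:s1}.

\emph{Decoding.} Both remaining observations have the form $Y=h_1A_1+h_2A_2+\sqrt{\nu_0}Z$. Put
\[
v_0=\nu_0+(h_1^2+h_2^2)a,\qquad m_i=h_i\sqrt{La/v_0},\qquad \ell=\sqrt{2\Lambda},\qquad u=\theta\ell/10 .
\]
In both cases \eqref{eq:pack} gives $|m_i|\ge\sqrt{1+\theta}\,\ell\ge\ell+4u$.

Condition on distinct values of $K_1,K_2$, average over the codebook, and consider
\[
T_k=\frac{\langle x(k),Y\rangle}{\sqrt a\,|Y|}.
\]
For $k\notin\{K_1,K_2\}$, $T_k$ is standard Gaussian. The probability that any such $|T_k|$ exceeds $\ell+u$ is at most $2Ne^{-(\ell+u)^2/2}\le4e^{-u^2/2}$.

For the transmitted words, write $A_i=(h_ia/v_0)Y+\xi_i$. Here $\xi_i$ is independent of $Y$ and is a centered isotropic Gaussian vector with variance at most $a$ per coordinate. Thus
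\[
T_{K_i}=h_i\sqrt{a/v_0}\;\chi+\zeta_i,\qquad \chi=|Y|/\sqrt{v_0},
\]
where $\zeta_i$ is a centered Gaussian variable of variance at most one. The variable $\chi^2$ is chi-square with $L$ degrees of freedom, and the Chernoff bound gives $\Pr(|\chi-\sqrt L|>u)\le2e^{-u^2/2}$. Since $h_i^2a\le v_0$,
\[
\Pr(|T_{K_i}-m_i|>2u)\le4e^{-u^2/2}.
\]
Outside these exceptional events, $\{k:|T_k|>\ell+u\}=\{K_1,K_2\}$. This recovers $V$. When $h_i=1/c_i$, condition \eqref{eq:sep} gives $|m_1-m_2|\ge\theta\ell=10u$. The two selected statistics then also reveal which index is $K_1$.

Including the event $K_1=K_2$, the error probability of either decoder is at most $p=12e^{-\theta^2\Lambda/100}+1/N$. By Fano's inequality, the averages of the entropies in \eqref{eq:s2} and \eqref{eq:s3} are at most $H_{\rm b}(p)+2p\ln N=o(1)$, where $H_{\rm b}$ is the binary entropy. Markov's inequality completes the proof.
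\end{pf}

\subsection{Outer Code and Encoding}
Fix $C_0$ and a short code from Lemma~\ref{lem:short}. We use $n$ blocks of length $L$ and let $n\to\infty$.

We need the linear form of source coding with side information \cite{KM,EGK}. Let $(S_t,T_t)$ be independent copies of $(S,T)$, where $S$ lies in a finite vector space, and let $\gamma>H(S|T)$. Then there are linear maps with at most $e^{n\gamma}$ values such that $S^n$ can be recovered, with vanishing error probability, from its image and $T^n$. To see this, take $H(S|T)<\gamma'<\gamma$ and list the at most $e^{n\gamma'}$ sequences of conditional probability at least $e^{-n\gamma'}$. With high probability the list contains $S^n$, and a random linear map separates $S^n$ from the other members.

Choose an odd prime $q>N$, and define $\Phi(k)=(k,k^2)\in\mathbb F_q^2$. The sum $\Phi(K_1)+\Phi(K_2)$ determines $K_1+K_2$ and $K_1K_2$ in $\mathbb F_q$. It is therefore in one-to-one correspondence with $V$.

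Let $K_1^n,K_2^n$ be independent uniform sequences, and apply $\Phi$ to them termwise. By \eqref{eq:s2} and \eqref{eq:s3}, there are linear maps $M_0,M_1,M_2$, each with at most $e^{0.02n}$ values, such that the following recoveries have vanishing error probability.
\begin{itemize}
\item $V^n$ is recovered from $M_0(\Phi(K_1^n)+\Phi(K_2^n))$ and $n$ observations of the form in \eqref{eq:s2}.
\item $K_i^n$ is recovered from $M_i\Phi(K_i^n)$ and $n$ observations of the form in \eqref{eq:s3}.
\end{itemize}
Call $F_i=(M_0\Phi(K_i^n),M_i\Phi(K_i^n))$ the bin index of user $i$. For now, give $F_1,F_2$ to both receivers. They will be fixed at the end.

Each Gaussian layer gets an independent random Gaussian codebook of length $nL$. Its rate is the prescribed rate times a factor slightly less than one. The secondary transmitter sends the sum of its codewords. Primary user $i$ sends the sum of its codewords and, in block $t$, adds $x(K_{i,t})/c_i$.

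\subsection{Decoding}
We average over the Gaussian codebooks, so undecoded Gaussian layers act as independent white Gaussian noise. By the union bound, each stage can be analyzed with the true values of the earlier stages subtracted.

We apply the MAC coding theorem \cite{EGK} to blocks of length $L$. We also use a consequence of the entropy power inequality. If $X\sim\mathcal N(0,PI_L)$ is independent of a noise vector $Z'$ whose covariance has trace at most $L\nu_0$, then
\begin{equation}\label{eq:worst}
I(X;X+Z')\ge L\tau(P/\nu_0).
\end{equation}

\subsubsection{At the primary receiver}
It first decodes $\cD_p$, treating the shared layer as noise. This succeeds by \eqref{eq:s0}, \eqref{eq:worst} and \eqref{eq:r1}. After subtraction, each block has the form in \eqref{eq:s3}. The bin indices then give $K_1^n$ and $K_2^n$.

\subsubsection{At the secondary receiver}
It first decodes $\cF$, with block noise $A_1+A_2+\sqrt\nu Z$. The constraints for proper subsets of $\cF$ follow from \eqref{eq:s0}, \eqref{eq:worst} and \eqref{eq:r3}. For the full set, \eqref{eq:s1} and \eqref{eq:HV} bound the mutual information per block:
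\begin{align*}
h(A_1+A_2+\sqrt{\nu^+}Z)-h(A_1+A_2+\sqrt\nu Z)
&\ge\frac L2\ln\frac{\nu^+}\nu+L\tau\Big(\frac{2a}{\nu^+}\Big)-0.01-H(V)\\
&\ge L\tau\Big(\frac{\pi_s(\cF)+2a}\nu\Big)-2Lr+0.67 .
\end{align*}
By \eqref{eq:L}, $0.67/L>3\delta$, so \eqref{eq:r4} suffices.

After subtracting $\cF$, each block has the form in \eqref{eq:s2}. By linearity, $F_1$ and $F_2$ determine $M_0(\Phi(K_1^n)+\Phi(K_2^n))$. The receiver therefore recovers $V^n$ and subtracts $A_1+A_2$ from every block. Finally it decodes $\cE$, which succeeds by \eqref{eq:r2}.

\subsection{Fixing the Code}
The index $F_i$ takes at most $e^{0.04n}$ values. So, with probability at least $1-e^{-0.01n}$, the bin containing $K_i^n$ has at least $N^ne^{-0.05n}$ members. For any $\eta>0$, the law of large numbers shows that the power sent by transmitter $j$ is at most $P_j+\eta$ with probability tending to one. A transmitter replaces any violating word by zero, and we count this as an error.

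We can therefore fix the Gaussian codebooks and the values of $F_1,F_2$ so that both bins are large and the conditional error probability tends to zero. Given these values, $K_1^n$ and $K_2^n$ are independent and uniform on their bins. Let the member of bin $i$ be an additional message of user $i$. By \eqref{eq:L}, its rate is at least
\[
(\ln N-0.05)/L\ge r-\delta .
\]
The bin indices are now constants of the code, so no side information is needed. Appending a small fraction of idle symbols removes the excess power $\eta$. Since $\cC$ is closed, the theorem follows.

\section{Proof of Theorem \ref{th:corner}}\label{app:corner}
\subsection{The Value of $R_p^{\cH}$}
The next lemma shows that private primary layers must vanish as $R_s$ approaches $\tau(P_s)$. Fix $c\ne0$. For independent real random variables $X,X'$ with finite second moments, put
\[
\Gamma(X,X')=\tau(P_s)+\frac{\E X^2-P_s}{2(1+P_s)}-I(X;X+cX'+Z).
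\]
The mutual information is at most $\tau(\E X^2)$, and $\tau$ lies below its tangent at $P_s$. Hence $\Gamma\ge0$.

\begin{lemma}\label{lem:compact}
For every $\eta>0$ there is a finite $M$, depending on $\eta$, $c$ and $P_s$, such that all such pairs satisfy
\[
I(X';X'+Z)\le\eta(1+\E X'^2)+M\,\Gamma(X,X').
\]
\end{lemma}
\begin{pf}
Otherwise, for each $n$ some pair $(X_n,X_n')$ violates the inequality with $M=n$. Since $I(X_n';X_n'+Z)\le\tau(\E X_n'^2)$, the moments $\E X_n'^2$ are bounded, and so $\Gamma(X_n,X_n')\to0$. Strict concavity of $\tau$ then gives $\E X_n^2\to P_s$. Along a subsequence, the pairs converge weakly to an independent pair $(X,X')$ with $\E X^2\le P_s$ and $\E X'^2<\infty$.

The entropy $h(S+Z)$ is weakly continuous in the law of $S$ on any set of laws with bounded second moment \cite{WV}. Therefore
\[
I(X';X'+Z)\ge\eta,\qquad I(X;X+cX'+Z)=\tau(P_s).
\]
Since $I(X;X+cX'+Z)\le I(X;X+Z)$, the second relation forces $X\sim\mathcal N(0,P_s)$. The identity
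\[
I(X;X+cX'+Z)=I(X;X+Z)+I(X';cX'+X+Z)-I(X';cX'+Z)
\]
then shows that $I(X';\sqrt tX'+Z)$ has the same value at $t=c^2/(1+P_s)$ and at $t=c^2$.

The derivative of this function of $t$ is half the minimum mean-square error \cite{GSV}. That error is positive for nonconstant $X'$, because the posterior and the prior have the same null sets. So $X'$ is constant, which contradicts $I(X';X'+Z)\ge\eta$.
\end{pf}

Take any rates that satisfy \eqref{eq:HK}. Revealing further independent layers to the receivers gives, for $i=1,2$,
\[
R(U_i)\le I(X_i;X_i+Z\mid W_i,Q),\qquad R_s\le I(X_s;X_s+c_iX_i+Z\mid W_i,Q).
\]
Apply Lemma~\ref{lem:compact} with $c=c_i$ to the conditional laws of $X_s$ and $X_i$ given $(W_i,Q)$, and average. With one constant $M$ for both users,
\[
R(U_i)\le\eta(1+P_i)+M\big(\tau(P_s)-R_s\big).
\]
The inequality \eqref{eq:HK} for $G=\cD_s$ gives $R(W_1)+R(W_2)+R_s\le\tau(P_s)+\tau(\sigma)$. Adding these bounds yields
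\[
R_p\le\tau(\sigma)+\eta(2+P_1+P_2)+(2M+1)\big(\tau(P_s)-R_s\big).
\]
This inequality passes to the closure $\cH$. Setting $R_s=\tau(P_s)$ and letting $\eta\to0$ gives $R_p^{\cH}\le\tau(\sigma)$. Since $\cH\subseteq\cC$, Lemma~\ref{lem:outer} gives $R_p^{\cH}\le B$.

For the lower bound, use the full-power Gaussian split with layers $W_1,W_2,U_s$ if $b^2\le1$, and with layers $W_1,W_2,W_s$ if $b^2>1$. Put $\mu_i=\min\{\varphi(P_i),\tau(\sigma_i)\}>0$. At $R_s=\tau(P_s)$, conditions \eqref{eq:gauss} reduce to
\begin{equation}\label{eq:pentagon}
R_i\le\mu_i\quad(i=1,2),\qquad R_1+R_2\le\min\{\varphi(P_1+P_2),\tau(\sigma)\}.
\end{equation}
Both $\varphi$ and $\tau$ are concave and vanish at zero, so they are subadditive. The largest sum allowed by \eqref{eq:pentagon} is therefore $\min\{B,\tau(\sigma)\}$.

\subsection{Sufficiency Part}
If \eqref{eq:iff} holds, Lemma~\ref{lem:outer} gives $R_p^*\le\min\{B,\tau(\sigma)\}=R_p^{\cH}$. Equality follows from $\cH\subseteq\cC$.

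\subsection{Necessity Part}
Suppose that $c_1\ne c_2$ and $B>\tau(\sigma)$. Subadditivity of $\varphi$ and strict subadditivity of $\tau$ give $\mu_1+\mu_2>\tau(\sigma)$. In the split just used, choose
\[
R_i=\frac{\mu_i\,\tau(\sigma)}{\mu_1+\mu_2}<\mu_i,\qquad R_s=\tau(P_s).
\]
At the primary receiver we have $R_i<\varphi(P_i)$ and $R_1+R_2<\varphi(P_1+P_2)$. If $b^2>1$, we also have $R_s<\tau(b^2P_s)$. So all of its constraints are strict.

At the secondary receiver, the constraint for $\cD_s$ is an equality. Every other constraint involving $W_1$ or $W_2$ is strict, because $R_i<\tau(\sigma_i)<\tau(c_i^2P_i)$ and $\tau(\sigma)<\tau(c_1^2P_1+c_2^2P_2)$. Theorem~\ref{th:relax} now gives $R_p^*>\tau(\sigma)=R_p^{\cH}$.

\section{Proof of Theorem \ref{th:size}}\label{app:size}
By Corollary~\ref{cor:weak}, $R_p^{\cH}=\tau(\sigma)$. Lemma~\ref{lem:outer} gives the upper bound, since
\[
\tau(\sigma_1)+\tau(\sigma_2)-\tau(\sigma)=\tau\Big(\frac{\sigma_1\sigma_2}{1+\sigma}\Big)\le\frac{\sigma_1\sigma_2}2 .
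\]

For the lower bound, apply Theorem~\ref{th:region} with layers $W_1,W_2,U_s$ and $\cE=\{U_s\}$. Give $U_s$ power $P_s$ and rate $\tau(P_s)$. Then \eqref{eq:r2} holds, $\nu=1+P_s$ and $\nu_p\le\nu$. Choose
\[
a=\frac{\nu\sigma_0}8,\qquad r=\frac a{\nu(2+\sigma)}\ge\frac{\sigma_0}{24},\qquad \pi_s(W_i)=\nu x_i,\qquad x_i=\sigma_i-\frac{\sigma_0}8 .
\]
These choices meet the power constraints. The hypotheses give
\[
\nu^+\ge\nu(1+3\sigma/4),\qquad \nu+2a\le\nu(1+\sigma/4),\qquad c_i^2\nu_p'\le\nu/2+3a\le\nu .
\]
Since $\sigma\le1$ and $\theta\le\sigma/7$, conditions \eqref{eq:cover} and \eqref{eq:pack} follow. Condition \eqref{eq:sep} holds by the definition of $\theta$.

The right side of \eqref{eq:r4} is $t=\tau(\sigma)-2r+3\delta$. It is positive, because $\tau(\sigma)\ge\sigma/4$ and $2r\le\sigma/16$. By \eqref{eq:cover} and $3\delta\le2\theta r$,
\[
t=\tau(x_1+x_2)+\tau(2a/\nu^+)-2r+3\delta\le\tau(x_1+x_2).
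\]
Put $d=2a/\nu=\sigma_0/4$. Then $x_1x_2/(x_1+x_2)\ge7\sigma_0/16\ge d(1+d)$, which implies
\[
\tau\Big(\frac{x_1}{1+d}\Big)+\tau\Big(\frac{x_2}{1+d}\Big)\ge\tau(x_1+x_2).
\]
So we can choose $R(W_1),R(W_2)\ge0$ with sum $t$ that satisfy \eqref{eq:r3}. They also satisfy \eqref{eq:r1}, because $\pi_p(W_i)/\nu_p'=\nu x_i/(c_i^2\nu_p')\ge x_i$. Theorem~\ref{th:region} gives
\[
R_p^*\ge t+2(r-\delta)=\tau(\sigma)+\delta\ge\tau(\sigma)+\frac{\kappa\,\sigma_0\theta^2}{24\ln(1/\theta)} .
\]

\end{document}
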